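# Sharp Dimension Bounds for the Invariant Pseudomonotonicity and Quasimonotonicity of Clarke's Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let η be a kernel on a Banach space X which satisfies Assumption C of Mohan and Neogy and is continuous in its second argument. Clarke's subdifferential of a locally Lipschitz preinvex function is then known to be invariant monotone. We prove that the analogous statement for pseudoinvexity and invariant pseudomonotonicity holds if and only if dim X ≤ 2. The one for prequasiinvexity and invariant quasimonotonicity holds if and only if dim X ≤ 1. Our pseudoinvex counterexample on ℝ³ is differentiable everywhere and continuously differentiable except at one point. In separable spaces, both statements can fail only on countably many level sets. Every countable set of levels occurs, in ℝ² for prequasiinvex functions and in ℝ⁴ for pseudoinvex functions. As an application, we obtain a pseudoinvex program on a compact invex set whose Minty problem has no solution.

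**Mathematics Subject Classifications.** 26B25, 49J52, 49J40, 90C30

**Key words:** Assumption C, Clarke's subdifferential, invariant pseudomonotone, invariant quasimonotone, pseudoinvex function, variational-like problem

## 1. Introduction

A basic principle of generalized convexity is that each class of functions is matched by a monotonicity property of the derivative. For pseudoconvex and quasiconvex functions it goes back to Karamardian (1976) and Karamardian and Schaible (1990). Non-smooth versions are due to Luc (1993) and Penot and Quang (1997), among others. Hanson (1981) and Weir and Mond (1988) replaced the difference x − y by a kernel η(x, y), and Mohan and Neogy (1995) introduced the condition on η known as Assumption C; see Zălinescu (2014) for a critical discussion. Under Assumptions A and C, Yang et al. (2003) extended the principle to differentiable pseudoinvex and prequasiinvex functions.

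Jabarootian and Zafarani (2006) treated locally Lipschitz functions on Banach spaces, and their work was continued by Liu and Yang (2009). Under Assumptions A and C, with η continuous in the second argument, their Theorem 3.2 says that f is preinvex if and only if $\partial^c f$ is invariant monotone. For the two wider classes they obtained one direction. Invariant quasimonotonicity implies prequasiinvexity (their Theorem 4.1), and invariant pseudomonotonicity implies pseudoinvexity (their Theorem 5.1). The converses hold when f is continuously differentiable and when η(x, y) = x − y, so one would expect them under the hypotheses of their Theorem 3.2.

We determine how far this expectation is correct. Under those hypotheses, the converse for prequasiinvex functions holds exactly in dimension at most one (Corollary 3.1). The converse for pseudoinvex functions holds exactly in dimension at most two (Theorems 4.1 and 5.1). In separable spaces the failure is confined to countably many levels of f, and this bound is attained (Theorem 3.2, Example 3.1 and Theorem 5.2). The main step is the construction of a new kernel on ℝ³ satisfying Assumption C.

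## 2. Preliminaries

Throughout, X is a real Banach space and $\eta:X\times X\to X$. We write
$$r_x(y)=y+\eta(x,y).$$
A set is *invex* if it contains the segment $[y,r_x(y)]$ whenever it contains x and y. The set $K\subset X$ is non-empty, open and invex, and $f:K\to\mathbb R$ is locally Lipschitz.

We use the following facts about Clarke's derivative $f^\circ$ and subdifferential $\partial^c f$; see Clarke et al. (1998).

- We have $f^\circ(y;d)=\max\{\langle v,d\rangle:v\in\partial^cf(y)\}$. This is upper semicontinuous in y, and L-Lipschitz in d if f is L-Lipschitz near y.
- If $[y,z]\subset K$, then $f(z)-f(y)=\langle u,z-y\rangle$ for some $w\in[y,z]$ and $u\in\partial^cf(w)$.
- At a local minimizer y, $0\in\partial^cf(y)$.
- In ℝⁿ, $\partial^cf(y)$ is the convex hull of the limits of gradients at points tending to y.

DEFINITION 2.1. The function f is called:

(1) *prequasiinvex* if $f(z)\le\max\{f(x),f(y)\}$ for all $x,y\in K$ and $z\in[y,r_x(y)]$;

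(2) *quasiinvex* if $f(x)\le f(y)$ implies $f^\circ(y;\eta(x,y))\le0$;

(3) *pseudoinvex* if $f(x)<f(y)$ implies $f^\circ(y;\eta(x,y))<0$.

DEFINITION 2.2. Let x, y range over K, u over $\partial^cf(x)$ and v over $\partial^cf(y)$. The map $\partial^cf$ is called:

(1) *invariant quasimonotone* if $\langle u,\eta(y,x)\rangle>0$ implies $\langle v,\eta(x,y)\rangle\le0$;

(2) *invariant pseudomonotone* if $\langle u,\eta(y,x)\rangle\ge0$ implies $\langle v,\eta(x,y)\rangle\le0$.

ASSUMPTION A. *$f(r_x(y))\le f(x)$ for all $x,y\in K$.*

ASSUMPTION C. *For all $x,y\in X$, $\theta\in[0,1]$ and $z=y+\theta\eta(x,y)$, we have $\eta(y,z)=-\theta\eta(x,y)$ and $\eta(x,z)=(1-\theta)\eta(x,y)$. Equivalently,*
$$r_y(z)=y\quad\text{and}\quad r_x(z)=r_x(y)\qquad\text{for all }z\in[y,r_x(y)].\tag{2.1}$$

We call η *admissible* if it satisfies Assumption C and each map η(x, ·) is continuous on X.

DEFINITION 2.3. A pair $(x,y)\in K\times K$ is *exceptional* if $f(x)\le f(y)$ and $f^\circ(y;\eta(x,y))>0$. The number f(y) is then an *exceptional level*.

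Thus f is quasiinvex exactly when there is no exceptional pair. The next two lemmas use the arguments of Lemma 4.1 of Jabarootian and Zafarani (2006).

LEMMA 2.1. *If η satisfies Assumption C and f is pseudoinvex, then f is prequasiinvex and Assumption A holds.*

*Proof.* Let $z=y+\theta\eta(x,y)$ and $v\in\partial^cf(z)$. By Assumption C, the numbers $\langle v,\eta(x,z)\rangle$ and $\langle v,\eta(y,z)\rangle$ are not both negative. Hence $f(z)\le f(x)$ or $f(z)\le f(y)$. For θ = 1 the first number is zero, so $f(z)\le f(x)$. □

LEMMA 2.2. *Let η be admissible and f prequasiinvex.*

(1) *If (x, y) is exceptional, then f(x) = f(y) and y is not a local minimizer.*

(2) *If invariant quasimonotonicity fails at x, y, then both (x, y) and (y, x) are exceptional.*

(3) *If f is pseudoinvex and invariant pseudomonotonicity fails at x, y, then (x, y) is exceptional.*

*Proof.* If the conclusion of (1) fails, then $f(x)\le f(z)$ for all z near y. Hence $f(z+\theta\eta(x,z))\le f(z)$. With a local Lipschitz constant L and small θ > 0, we get
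$$\frac{f(z+\theta\eta(x,y))-f(z)}{\theta}\le L\|\eta(x,y)-\eta(x,z)\|.$$
This gives $f^\circ(y;\eta(x,y))\le0$, a contradiction.

In (2), both $f^\circ(x;\eta(y,x))$ and $f^\circ(y;\eta(x,y))$ are positive. So one of the two pairs is exceptional, and by (1) so is the other. In (3), the inequality $\langle u,\eta(y,x)\rangle\ge0$ gives $f(x)\le f(y)$. □

Write $x\sim y$ if $r_x(y)=x$, that is, if η(x, y) = x − y. Under Assumption C this relation is reflexive and symmetric, and $x\sim y$ implies $x\sim z$ for all $z\in[x,y]$. Moreover $y\sim r_x(y)$ for all x, y. The fixed point argument in the next proof is borrowed from the theory of Chebyshev sets and suns; see Vlasov (1973).

LEMMA 2.3. *Let dim X < ∞ and let η be admissible. If $x\sim y$ and x ≠ y, then any two points of the line through x and y are related.*

*Proof.* For small ε > 0, the map
$$w\mapsto y+\varepsilon\frac{y-r_x(w)}{\|y-r_x(w)\|}$$
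is a continuous self-map of the closed ball of radius ε about y. By Brouwer's theorem it has a fixed point w. Then $y\in[w,r_x(w)]$, so $r_x(w)=r_x(y)=x$ by (2.1). Hence w lies beyond y on the ray from x through y, and $x\sim w$. The set $r_x^{-1}(x)$ is closed and star-shaped about x, and the argument applies at each of its points other than x. So this set contains the whole ray.

Given two points p, p′ of the line, choose w on this ray beyond x, p and p′. Since $w\sim x$, the first part shows that w is related to p and p′. If p is the one farther from w, then $p'\in[p,w]$, so $p\sim p'$. □

REMARK 2.1. An example on ℝⁿ extends to every Banach space of dimension at least n. Write $X=\mathbb R^n\oplus Y$, let f be independent of the second component, and use the kernel $(\eta(x,y),x'-y')$. The subdifferential becomes $\partial^cf\times\{0\}$. Admissibility, Assumption A, and the validity or failure of each property in Definitions 2.1 and 2.2 are preserved.

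## 3. Prequasiinvexity and Invariant Quasimonotonicity

This section describes when, and at which levels, the subdifferential of a prequasiinvex function can fail to be invariant quasimonotone. The first proof uses the perturbation argument that is standard for η(x, y) = x − y.

THEOREM 3.1. *Let η be admissible and f prequasiinvex. If η is also continuous in the first argument, or if dim X ≤ 1, then $\partial^cf$ is invariant quasimonotone.*

*Proof.* If dim X ≤ 1, Lemma 2.3 shows that η ≡ 0 or η(x, y) ≡ x − y. So we may assume continuity in the first argument.

Suppose that (x, y) and (y, x) are both exceptional. By Lemma 2.2(1), there are $x_k\to x$ with $f(x_k)<f(x)=f(y)$, and the pairs $(x_k,y)$ are not exceptional. Thus $f^\circ(y;\eta(x_k,y))\le0$. In the limit $f^\circ(y;\eta(x,y))\le0$, a contradiction. Now apply Lemma 2.2(2). □

THEOREM 3.2. *Let X be separable, η admissible and f prequasiinvex. Then the set E of exceptional levels is countable. Invariant quasimonotonicity can fail only at points x, y with $f(x)=f(y)\in E$. If f is pseudoinvex, the same holds for invariant pseudomonotonicity.*

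*Proof.* Fix a countable dense subset of X and a countable base of open subsets of K. Let (x, y) be exceptional, and let L be a Lipschitz constant of f near y. Choose a rational ε > 0 with $f^\circ(y;\eta(x,y))>2\varepsilon$. Then choose d in the dense set and a basic neighborhood U of y such that f is L-Lipschitz on U and
$$L\|\eta(x,z)-d\|<\varepsilon\qquad\text{for }z\in U.$$
We have $f^\circ(y;d)>\varepsilon$. If $z\in U$ and $f(z)>f(y)$, then (x, z) is not exceptional by Lemma 2.2(1), and so $f^\circ(z;d)<\varepsilon$. Therefore
$$f(y)=\max\{f(z):z\in U,\ f^\circ(z;d)>\varepsilon\}.$$
There are only countably many triples (U, d, ε), so E is countable. The other assertions follow from Lemma 2.2. □

EXAMPLE 3.1. Let $E=\{c_1,c_2,\dots\}\subset\mathbb R$ be finite or countably infinite. Put
$$\Lambda(c)=c+\sum_{c_j<c}2^{-j},\qquad \psi(t)=\sup\{c:\Lambda(c)\le t\}.$$
The function ψ is non-decreasing and 1-Lipschitz. The interval $\psi^{-1}(c)=[\Lambda(c),\Lambda(c+)]$ is non-degenerate exactly when $c\in E$. Since Λ is left continuous and Λ′ = 1 almost everywhere, $\psi^\circ(\Lambda(c);1)=1$ for every c.

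Let $\beta(t)=\max\psi^{-1}(\psi(t))$, and define on ℝ²
$$f(x)=\psi(x_1),\qquad r_x(y)=\big(\min\{x_1+|y_2-x_2|,\ \beta(x_1)\},\ y_2\big).$$
The map $r_x$ is continuous. It collapses each horizontal line to one of its points, and the horizontal line through x to x. So η is admissible. Since $f(r_x(y))=f(x)$ and ψ is monotone, Assumption A holds and f is prequasiinvex.

For $c\in E$ take $x=(\Lambda(c),0)$ and $y=(\Lambda(c),1)$. Then η(x, y) and η(y, x) are positive multiples of (1, 0), which belongs to both $\partial^cf(x)$ and $\partial^cf(y)$. Thus invariant quasimonotonicity fails at the level c. If $f(x)=f(y)\notin E$, then η(x, y) = 0. Hence E is exactly the set of exceptional levels.

COROLLARY 3.1. *Prequasiinvexity of f implies invariant quasimonotonicity of $\partial^cf$, for all admissible η and all K, f satisfying Assumption A, if and only if dim X ≤ 1.*

*Proof.* Combine Theorem 3.1, Example 3.1 and Remark 2.1. □

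## 4. Pseudoinvexity and Invariant Pseudomonotonicity

Example 3.1 relies on plateaus above the infimum of f, which a pseudoinvex function cannot have. In this section we show that in the plane nothing else can go wrong.

THEOREM 4.1. *Let η be admissible and f pseudoinvex. If η is also continuous in the first argument, or if dim X ≤ 2, then f is quasiinvex and $\partial^cf$ is invariant pseudomonotone.*

*Proof.* By Lemmas 2.1 and 2.2, it suffices to exclude an exceptional pair (x, y). For such a pair put c = f(x) = f(y). Since y is not a local minimizer, there is $x_0\in K$ with $f(x_0)<c$. Pseudoinvexity then gives $0\notin\partial^cf(z)$ whenever f(z) = c. Hence
$$\text{every point at level }c\text{ is a limit of points where }f<c.\tag{4.1}$$
If η is continuous in the first argument, apply (4.1) to x and conclude as in Theorem 3.1.

Now let dim X ≤ 2. Put d = η(x, y) and $\ell=y+\mathbb Rd$, and choose $v\in\partial^cf(y)$ with $\langle v,d\rangle>0$. By Lemma 2.3, any two points of ℓ are related. On $[y,y+d]$ we have f ≥ c by pseudoinvexity at y, and f ≤ c by prequasiinvexity. The mean value theorem gives a point w of this segment and $u\in\partial^cf(w)$ with $\langle u,d\rangle=0$. Pseudoinvexity at w now yields
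$$f\ge c\quad\text{on }\ell\cap K.\tag{4.2}$$

The vector $e=-\eta(x_0,y)$ satisfies $f^\circ(y;-e)<0$. By (4.2) it is not parallel to d, so d, e form a basis of X. By the definition of $f^\circ$ and (4.2), there is a box $V=\{y+\alpha d+\beta e:|\alpha|,|\beta|<\varepsilon\}\subset K$ on which
$$f(y+\alpha d+\beta e)>f(y+\alpha d)\ge c\qquad\text{whenever }\beta>0.$$

Let $z\in V$ have β > 0 and be so close to y that $r_y(z)\in V$. Assumption A gives $f(r_y(z))\le c$, so $r_y(z)$ has β ≤ 0. The segment $[z,r_y(z)]$ therefore meets ℓ. The map $r_y$ is constant on this segment and equals y on ℓ. Thus $y\sim z$.

Every line through y other than ℓ contains such a point z. By Lemma 2.3, η(z, y) = z − y for all $z\in X$. By (4.1) there are $z_k\to y+d$ with $f(z_k)<c$. Pseudoinvexity gives $\langle v,z_k-y\rangle<0$, and hence $\langle v,d\rangle\le0$, a contradiction. □

REMARK 4.1. For admissible kernels in dimension at most two, Theorem 4.1 and Lemma 2.1 complete Theorem 5.1 of Jabarootian and Zafarani (2006) to an equivalence: f is pseudoinvex if and only if Assumption A holds and $\partial^cf$ is invariant pseudomonotone.

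## 5. Pseudoinvexity without Invariant Pseudomonotonicity

In this section we prove that the dimension bound in Theorem 4.1 cannot be raised.

THEOREM 5.1. *Every Banach space of dimension at least three carries an admissible kernel and a locally Lipschitz pseudoinvex function f, satisfying Assumption A, such that $\partial^cf$ is not invariant pseudomonotone. On ℝ³, f can be taken differentiable everywhere and continuously differentiable off the origin.*

We construct a family of segments, then a function which is pseudoconvex along them, and finally a kernel which moves only along them. Points of ℝ³ are written $x=(\bar x,x_3)$ with $\bar x=(x_1,x_2)$. In the plane, *the axis* means ℝ × {0}, and I = [−3, 0] × {0}.

**The segments.** To a non-vertical line in ℝ² with slope b we assign a weight μ ∈ [0, 1]. If b ≥ 0, then μ = 1. If b < 0, the line meets the axis at a point (τ, 0), and
$$\mu=\frac{\delta}{\delta+|b|},\qquad \delta=\operatorname{dist}(\tau,[-3,0]).$$
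Thus μ = 0 exactly for the lines of negative slope that meet I. For $p,q\in\mathbb R^2$ put
$$W(p,q)=\begin{cases}\mu\,(q_1-p_1),&p_1<q_1,\\0,&p_1\ge q_1,\end{cases}$$
where μ is the weight of the line through p and q.

LEMMA 5.1. *W is upper semicontinuous. It is continuous at (p, q) unless both points lie on the axis. It is also continuous when one of its two arguments is restricted to the part of the axis outside I.*

*Proof.* Since $0\le W(p,q)\le\max\{q_1-p_1,0\}$, we need only consider $p_1<q_1$. If lines of negative slope tend to a horizontal line other than the axis, then δ → ∞ and μ → 1. So μ is continuous except at the axis, where it takes its maximal value. Under the last restriction δ stays locally bounded away from zero, so again μ → 1 as b → 0. □

For λ ∈ [0, 1], call $x,y\in\mathbb R^3$ *λ-linked* if
$$y_3-x_3\le\lambda W(\bar x,\bar y)\quad\text{and}\quad x_3-y_3\le\lambda W(\bar y,\bar x).$$
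This means that either $x_3=y_3$, or y − x is a multiple of a vector (1, b, γ) with 0 < γ ≤ λμ, where μ is the weight of the line through $\bar x$ and $\bar y$. The relation is symmetric and grows with λ. If x and y are λ-linked, so are any two points of [x, y]. Theorem 5.1 uses only λ = 1.

**The function.** Choose $k\in C^\infty(\mathbb R)$ with |k| ≤ 1/2 and k(t) = t on [−1/3, 1/3]. Choose $\varphi\in C^\infty(\mathbb R)$ which vanishes on [0, 1/4] and satisfies $\varphi''>|k''|$ outside this interval. Put
$$G(c,t)=c+k(t)\sin c-\varphi(t).$$
Since $1/2\le G_c\le3/2$, the equation $G(g(t,h),t)=h$ defines a smooth function g on ℝ² with $g_h\ge2/3$. It has the following properties.

(g1) The sets $\{g\le c\}=\{h\le G(c,t)\}$ are convex, because $G_{tt}\le0$. If $\nabla g(p)\cdot d=0$, then p minimizes g on $p+\mathbb Rd$, because a tangent line lies on or above a concave graph.

(g2) If $p_1<0$, d ≠ 0 and $\nabla g(p)\cdot d=0$, then $D^2g(p)(d,d)>0$. Indeed, differentiating $g(t,G(c,t))=c$ twice gives $D^2g(d,d)=-g_hG_{tt}>0$ for $d=(1,G_t)$.

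(g3) We have g(t, 0) ≥ 0, with equality exactly for t ∈ [0, 1/4]. For these t, $\nabla g(t,0)=(0,1/(1+t))$.

Also $\nabla g(0,h)=(-\sin h,1)$, and $-\sin h+h/2>0$ for −1 < h < 0. Hence the origin lies in the closure of the open set
$$\Omega=\{(t,h):-1<t<0,\ h<0,\ g_t+\tfrac h2g_h>0\}.$$
Choose disjoint closed discs $B_n\subset\Omega$ shrinking to the origin, with centers $w_n$. Choose smooth functions $\chi_n$ supported in $B_n$ with $0\le\chi_n\le1=\chi_n(w_n)$.

By compactness, we can take $\varepsilon_n>0$ so small that every function $\tilde g=g+a\chi_n$ with $|a|\le\varepsilon_n$ satisfies, on $B_n$, property (g2) and
$$\tilde g_h\ge\tfrac12,\qquad \tilde g_t+\tfrac h2\tilde g_h>0.\tag{5.1}$$
We also require $\varepsilon_n(1+\|\nabla\chi_n\|_\infty)\le\operatorname{dist}(0,B_n)/n$. Define
$$f(x)=g(\bar x)+\sum_{n\ge1}\varepsilon_n\tanh(x_3/\varepsilon_n)\,\chi_n(\bar x).$$

This function is smooth where $\bar x\ne0$. On $B_n\times\mathbb R$ we have $|f-g|\le|\bar x|/n$. So f is also differentiable where $\bar x=0$, with gradient (0, 1, 0).

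On $B_n\times\mathbb R$, the first two partial derivatives of f − g tend to zero uniformly as n → ∞. The third equals $\chi_n(\bar x)\cosh^{-2}(x_3/\varepsilon_n)$. It lies in [0, 1], equals 1 at $(w_n,0)$, and tends to zero uniformly when $|x_3|$ is bounded away from zero. Therefore f is locally Lipschitz and continuously differentiable off the origin, and
$$\partial^cf(0)=\{(0,1,a):0\le a\le1\},\qquad \partial_2f\ge\tfrac12,\qquad0\le\partial_3f\le1.\tag{5.2}$$

LEMMA 5.2. *If y and z are 1-linked and f(z) < f(y), then $f^\circ(y;z-y)<0$.*

*Proof.* Put d = z − y and $\psi(\theta)=f(y+\theta d)$. Since y and z are distinct and linked, $\bar d\ne0$. We claim that every critical point θ of ψ is a local minimizer of ψ. Let $p=\bar y+\theta\bar d$. There are four cases.

(a) If p ≠ 0 and p lies in no $B_n$, then f = g nearby, and (g1) applies.

(b) If p = 0, then $d_2=\psi'(\theta)=0$. The line projects onto the axis, over which f = g, and (g3) applies.

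(c) If $p\in B_n$ and $d_3=0$, then $\psi''(\theta)>0$ by (g2) for $\tilde g$.

(d) If $p=(t,h)\in B_n$ and $d_3\ne0$, then d is a multiple of (1, b, γ) with 0 < γ ≤ μ. When b < 0, the projected line meets the axis at $\tau=t-|h|/|b|<0$. As μ > 0, we must have τ < −3, whence |b| < |h|/2. So b > h/2 whatever the sign of b. By (5.1) and (5.2), $\partial_1f+b\,\partial_2f+\gamma\,\partial_3f>0$. Hence this case does not occur at a critical point.

This proves the claim. Suppose that ψ′(0) ≥ 0, and let θ be the largest maximizer of ψ on [0, 1]. Then θ < 1 and ψ′(θ) = 0. So θ is a local minimizer, contrary to its choice. Hence ψ′(0) < 0, which proves the lemma for y ≠ 0.

If y = 0, we have obtained $d_2<0$. Then $W(0,\bar z)=0$, since lines of negative slope through the origin have weight zero. Thus $d_3\le0$, and (5.2) gives $f^\circ(0;d)=d_2<0$. □

**The kernel.**

LEMMA 5.3. *There are maps $r_x^\lambda:\mathbb R^3\to\mathbb R^3$, for $x\in\mathbb R^3$ and λ ∈ [0, 1], such that:*

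(1) *for fixed $\bar x$, the point $r^\lambda_x(y)$ depends continuously on $(x_3,y,\lambda)$;*

(2) *$r_x^\lambda(y)=x$ if x and y are λ-linked;*

(3) *y and $r_x^\lambda(y)$ are λ-linked, and $r_x^\lambda$ is constant on the segment joining them;*

(4) *$f(r_x^\lambda(y))\le f(x)$;*

(5) *$r_x^0(y)$ depends on y only through $y_3$, and its third coordinate is $y_3$.*

*Proof.* We define two continuous plane curves $q^\pm(s)$, s ≥ 0, which start at $\bar x$ and depend only on $\bar x$:
$$q^+(s)=\begin{cases}\bar x-(0,2s),&x_1\le0,\ x_2\le0,\\ \bar x,&\text{otherwise,}\end{cases}\qquad
q^-(s)=\begin{cases}\bar x+\frac{s}{1+s}(\hat x-\bar x),&\bar x\in I,\\ \bar x,&\text{otherwise.}\end{cases}$$
Here $\hat x=(1/4,0)$ if $\bar x=0$. For $\bar x\in I\setminus\{0\}$ we take $\hat x=(1/4,\varepsilon)$, with ε > 0 so small that $g(\hat x)\le g(\bar x)$. This is possible by (g3).

Put $p^\pm(s)=(q^\pm(s),x_3\pm s)$. Then
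$$f(p^\pm(s))\le f(x).\tag{5.3}$$
If $q^+$ moves, or if $q^-$ is constant, the corresponding inequality follows from (5.2). If $q^+$ is constant, then $\bar x$ lies in no $B_n$, so $f(\bar x,\cdot)$ is constant. If $q^-$ moves, it stays in the half-plane h ≥ 0, over which f = g, and we use the convexity in (g1).

Now set
$$U^+(s,\bar y)=W(q^+(s),\bar y),\qquad U^-(s,\bar y)=W(\bar y,q^-(s)).$$
For s > 0, each curve either stays off the axis or stays in the part of the axis outside I. By Lemma 5.1, $U^\pm$ is jointly upper semicontinuous for s ≥ 0 and jointly continuous for s > 0.

We claim that $U^\pm$ is non-decreasing in s. Only moving curves need attention. Fix s < s′.

For $U^+$ we may assume $y_1>x_1$. If $y_2\ge q_2^+(s')$, the weight at s′ is 1 and there is nothing to prove. Otherwise $y_2<0$, both lines have negative slope, and |b| decreases from s to s′. The crossing point $\tau=y_1-|y_2|/|b|$ then decreases, and $\tau\le x_1\le0$. So δ, and with it μ, does not decrease.

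For $U^-$, both coordinates of $q^-$ are non-decreasing, and we may assume $y_1<q_1^-(s)$. It suffices to compare weights. If $y_2\le q_2^-(s')$, the weight at s′ is 1. Otherwise $y_2>0$, both lines have negative slope, and |b| does not increase. The crossing point $\tau=y_1+y_2/|b|$ then does not decrease, and $\tau\ge x_1\ge-3$. Again δ and μ do not decrease. This proves the claim.

Define
$$\sigma^\pm=\min\{s\ge0:\ \pm(y_3-x_3)\le s+\lambda U^\pm(s,\bar y)\}.$$
The minimum exists by upper semicontinuity and is at most $|y_3-x_3|$. The right-hand side of the inequality is strictly increasing in s and continuous for s > 0. Hence, for s > 0,
$$\sigma^\pm=s\iff\pm(y_3-x_3)=s+\lambda U^\pm(s,\bar y).\tag{5.4}$$

The numbers $\sigma^\pm$ depend continuously on $(x_3,y,\lambda)$. To see this, take a convergent sequence of arguments along which $\sigma^\pm\to s$. If s > 0, the equality in (5.4) passes to the limit. If s = 0, upper semicontinuity gives $\pm(y_3-x_3)\le\lambda U^\pm(0,\bar y)$ at the limit. In both cases $\sigma^\pm=s$ at the limit. Together with local boundedness, this proves continuity.

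Finally, put
$$r_x^\lambda(y)=\begin{cases}p^+(\sigma^+),&y_3\ge x_3,\\ p^-(\sigma^-),&y_3\le x_3.\end{cases}$$
Both formulas give x when $y_3=x_3$, so (1) holds. Assertion (4) is (5.3), and (5) is immediate. The points x and y are λ-linked exactly when $\sigma^+=\sigma^-=0$. This proves (2), and also (3) in that case.

Suppose that $\sigma^+=s>0$, and put $p=p^+(s)$. By (5.4), $y_3-p_3=\lambda W(\bar p,\bar y)$, so y and p are λ-linked. The weight depends only on the line, so $z_3-p_3=\lambda W(\bar p,\bar z)$ for every $z\in[y,p]$. By (5.4) again, $r_x^\lambda(z)=p$. If $\sigma^-=s>0$, the same argument applies to $p=p^-(s)$ and the equality $p_3-y_3=\lambda W(\bar y,\bar p)$. □

*Proof of Theorem 5.1.* By Remark 2.1 it suffices to treat ℝ³. Let $\eta(x,y)=r_x^1(y)-y$. Parts (1)–(3) of Lemma 5.3 give continuity in y and (2.1), so η is admissible. Part (4) is Assumption A. If f(x) < f(y), then $f(r^1_x(y))<f(y)$, and Lemma 5.2 gives $f^\circ(y;\eta(x,y))<0$. Thus f is pseudoinvex.

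The points x = (1/4, 0, 1/4) and y = 0 are 1-linked, so η(x, y) = x and η(y, x) = −x. For $u=\nabla f(x)=(0,4/5,0)$ and $v=(0,1,1)\in\partial^cf(0)$ we obtain
$$\langle u,\eta(y,x)\rangle=0,\qquad\langle v,\eta(x,y)\rangle=\tfrac14>0.\qquad\square$$

With one more variable, even invariant quasimonotonicity is lost, and the exceptional levels can be prescribed. For instance, they can be all the rational numbers.

THEOREM 5.2. *Let $E\subset\mathbb R$ be non-empty and countable. There are an admissible kernel on ℝ⁴ and a differentiable, locally Lipschitz, pseudoinvex function F, satisfying Assumption A, whose set of exceptional levels is E. Invariant quasimonotonicity of $\partial^cF$ fails at every level in E.*

*Proof.* Write $E=\{c_j:j\in\mathbb Z\}$, allowing repetitions. Choose $\omega\in C^\infty(\mathbb R)$ equal to $c_j$ on [j − 1/4, j + 1/4], and put
$$F(x,\xi)=f(x)+\omega(\xi).$$
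Then $\partial^cF(x,\xi)=\partial^cf(x)\times\{\omega'(\xi)\}$. Let
$$\kappa(\xi)=\max\{1-4\operatorname{dist}(\xi,\mathbb Z),0\},\qquad\lambda(\xi,\zeta)=\max\{\kappa(\xi)-4|\xi-\zeta|,0\}.$$
We have λ(ξ, ζ) ≤ κ(ζ), with equality when ξ = ζ. Moreover, λ(ξ, ζ) > 0 implies ω(ξ) = ω(ζ).

Given (x, ξ) and (y, ζ), let $x'=x+(0,0,|\xi-\zeta|)$ if $\bar x=0$, and x′ = x otherwise. In both cases f(x′) = f(x). Define
$$z=r_{x'}^{\lambda(\xi,\zeta)}(y)-\big(0,\,2|\omega(\xi)-\omega(\zeta)|,\,0\big),\qquad\eta\big((x,\xi),(y,\zeta)\big)=(z-y,0).$$
By Lemma 5.3(1), η is continuous in (y, ζ).

The correction term in z is present only when λ(ξ, ζ) = 0. So parts (3) and (5) of Lemma 5.3 show that y and z are κ(ζ)-linked, and that z is unchanged when y is replaced by a point of [y, z]. Part (2), applied with ξ = ζ, gives the other identity in (2.1). Thus η is admissible.

Part (4) and $\partial_2f\ge1/2$ give $F(z,\zeta)\le F(x,\xi)$, which is Assumption A. If $F(x,\xi)<F(y,\zeta)$, it follows that f(z) < f(y). Hence F is pseudoinvex by Lemma 5.2.

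Consider the points $P_\pm=(0,j\pm1/32)\in\mathbb R^3\times\mathbb R$, which lie at the level $c_j$. For either order of these points, λ = 5/8 and x′ = (0, 0, 1/16). Here $\sigma^->0$, and $q^-(\sigma^-)=(\tau,0)$ for some τ ∈ (0, 1/4). By (5.4),
$$\eta(P_+,P_-)=\eta(P_-,P_+)=(z^*,0),\qquad z^*=(\tau,0,5\tau/8).\tag{5.5}$$
The vector (0, 1, 1, 0) belongs to $\partial^cF(P_\pm)$, and its product with $(z^*,0)$ is positive. So invariant quasimonotonicity fails at the level $c_j$.

Conversely, let ((x, ξ), (y, ζ)) be exceptional. Prequasiinvexity gives $\nabla f(y)\cdot(z-y)\le0$. Since f is continuously differentiable off the origin, (5.2) forces y = 0 and $z_3>0$. Then κ(ζ) > 0, and so $F(y,\zeta)=\omega(\zeta)\in E$. □

REMARK 5.1. For admissible kernels, pseudoinvexity therefore implies invariant *quasi*monotonicity in dimension at most two, and does not in dimension at least four. We have not decided this weaker implication in dimension three.

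## 6. Applications

We finish with the consequences for variational-like inequalities. For an invex set $M\subset K$ and $x\in M$, consider the following assertions:

(1) for each $y\in M$ there is $u\in\partial^cf(x)$ with $\langle u,\eta(y,x)\rangle\ge0$;

(2) x minimizes f on M;

(3) $\langle v,\eta(x,y)\rangle\le0$ for all $y\in M$ and $v\in\partial^cf(y)$.

Assertion (3) is the Minty problem. For M = K and under Assumption C, Theorem 6.1 of Jabarootian and Zafarani (2006) gives the equivalence of (1)–(3) for invex and for strictly pseudoinvex functions. With an admissible kernel, the equivalence extends to all pseudoinvex functions on the open set K, but not to compact feasible sets.

THEOREM 6.1.

(a) *If η is admissible, f is pseudoinvex and M = K, then (1), (2) and (3) are equivalent.*

(b) *For the kernel and the function F of Theorem 5.2, there is a non-empty compact invex set $M\subset\mathbb R^4$ such that every point of M satisfies (1) and (2), while no point of M satisfies (3).*

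*Proof.* (a) Pseudoinvexity gives (1) ⇒ (2), and $0\in\partial^cf(x)$ gives (2) ⇒ (1). If x is a minimizer, no pair (x, y) is exceptional by Lemma 2.2(1), so (3) holds.

Suppose instead that $f(x_0)<f(x)$ for some $x_0\in K$, and put $d=\eta(x_0,x)$. Then $f^\circ(x;d)<0$, and hence $f^\circ(y;d)<0$ for $y=x+\theta d$ with small θ > 0. Since η(x, y) = −θd, assertion (3) fails.

(b) With the notation of (5.5), let $M=[0,z^*]\times\{j-1/32,\ j+1/32\}$. Any two points of $[0,z^*]$ are 5/8-linked. So for (x, ξ) and (y, ζ) in M, the point z in the definition of η equals x, except when x = 0 and ξ ≠ ζ. In that case $z=z^*$ by (5.5) and Lemma 5.3(3). Thus M is invex.

By (g3), F is constant on M and its gradient there is orthogonal to $(z^*,0)$. Hence (1) and (2) hold throughout M.

Given $(x,\xi)\in M$, take the point $(0,\zeta)\in M$ with ζ ≠ ξ. Then η((x, ξ), (0, ζ)) is a positive multiple of $(z^*,0)$, so $v=(0,1,1,0)\in\partial^cF(0,\zeta)$ violates (3). □

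## References

1. Clarke, F.H., Ledyaev, Y.S., Stern, R.J. and Wolenski, P.R. (1998), *Nonsmooth Analysis and Control Theory*, Springer, New York.
2. Hanson, M.A. (1981), On sufficiency of the Kuhn–Tucker conditions, *Journal of Mathematical Analysis and Applications* 80, 545–550.
3. Jabarootian, T. and Zafarani, J. (2006), Generalized invariant monotonicity and invexity of non-differentiable functions, *Journal of Global Optimization* 36, 537–564.
4. Karamardian, S. (1976), Complementarity problems over cones with monotone and pseudomonotone maps, *Journal of Optimization Theory and Applications* 18, 445–454.
5. Karamardian, S. and Schaible, S. (1990), Seven kinds of monotone maps, *Journal of Optimization Theory and Applications* 66, 37–46.
6. Liu, C. and Yang, X. (2009), Generalized (ρ, θ)-η invariant monotonicity and generalized (ρ, θ)-η invexity of nondifferentiable functions, *Journal of Inequalities and Applications* 2009, Article 393940.
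7. Luc, D.T. (1993), Characterisations of quasiconvex functions, *Bulletin of the Australian Mathematical Society* 48, 393–406.
8. Mohan, S.R. and Neogy, S.K. (1995), On invex sets and preinvex functions, *Journal of Mathematical Analysis and Applications* 189, 901–908.
9. Penot, J.P. and Quang, P.H. (1997), Generalized convexity of functions and generalized monotonicity of set-valued maps, *Journal of Optimization Theory and Applications* 92, 343–356.
10. Vlasov, L.P. (1973), Approximative properties of sets in normed linear spaces, *Russian Mathematical Surveys* 28(6), 1–66.
11. Weir, T. and Mond, B. (1988), Pre-invex functions in multiple objective optimization, *Journal of Mathematical Analysis and Applications* 136, 29–38.
12. Yang, X.M., Yang, X.Q. and Teo, K.L. (2003), Generalized invexity and generalized invariant monotonicity, *Journal of Optimization Theory and Applications* 117, 607–625.
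13. Zălinescu, C. (2014), A critical view on invexity, *Journal of Optimization Theory and Applications* 162, 695–704.
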